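# Efficient maximum likelihood without Donsker conditions in semiparametric mixtures with a sufficient statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint maximum likelihood estimator in mixture models $\int p_\theta(x|z)\,d\eta(z)$ that have a sufficient statistic for $\eta$ and exact least favourable submodels. Van der Vaart (1996) proved that its $\theta$-component is efficient under a Donsker condition, which restricts the tails of the true mixing distribution. We remove this condition. Under regularity conditions on the kernel alone, the profile likelihood has the efficient quadratic expansion at every mixing distribution with nonsingular information. The estimator is efficient for every mixing distribution in the exponential frailty model, and in normal, logistic and Student scale mixtures with a known lower bound on the scale. In the errors-in-variables model with known variance ratio, it is efficient whenever the regressor has finite nonzero variance, and the likelihood ratio statistic is asymptotically chi-squared for every nondegenerate regressor distribution. The limit laws also hold for fixed incidental parameters whose empirical distributions converge weakly.

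*Key words and phrases.* Mixture model, profile likelihood, efficiency, sufficiency, incidental parameters.

## 1. Introduction

Let $p_\theta(x|z)$ be a kernel with a structural parameter $\theta$ in an open set $\Theta\subset\mathbb R^d$, and put $p_{\theta,\eta}(x)=\int p_\theta(x|z)\,d\eta(z)$. The maximum likelihood estimator $\hat\theta_n$ of Kiefer and Wolfowitz (1956) maximizes the profile log likelihood

$$\mathrm{pl}_n(\theta)=\sup_\eta\sum_{i=1}^n\log p_{\theta,\eta}(X_i),$$

where $\eta$ runs through all probability distributions.

Theorem 2.1 of van der Vaart (1996) gives the efficiency of $\hat\theta_n$ when the efficient score functions near the true value $(\theta_0,\eta_0)$ form a Donsker class. In his three examples this is verified under moment or support conditions on $\eta_0$. He points out that truncated one-step estimators need no such conditions in the frailty model, and that maximum likelihood might be more demanding. Sharper entropy bounds cannot decide the matter. As we note in Section 4, the Donsker condition is false on every weak neighbourhood of an exponential frailty distribution.

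We prove a general theorem that asks only for convergence of the estimated score in an empirical $L_2$-norm, at no particular rate. We then give conditions on the kernel under which this convergence holds for every $\eta_0$. The resulting conditions for efficiency in the three examples are as follows.

| Model | van der Vaart (1996) | This paper |
|---|---|---|
| Exponential frailty | $\int(z^2+z^{-5})\,d\eta_0<\infty$ | every $\eta_0$ |
| Errors-in-variables, known variance ratio | finite 11th moment; error variance in a known compact interval | finite nonzero variance; error variance unrestricted |
| Scale mixture | support in a known $[m,M]\subset(0,\infty)$ | every $\eta_0$ on $[m,\infty)$, with $m>0$ known |

In each case we also obtain the chi-squared limit of the likelihood ratio statistic. For errors-in-variables this limit persists when the variance is infinite. For the frailty model we add a finite-sample deviation bound with universal constants.

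We work with independent observations $X_i\sim p_{\theta_0}(\cdot|z_i)$, where the constants $z_i$ satisfy only

$$\frac1n\sum_{i=1}^n\delta_{z_i}\rightsquigarrow\eta_0 .\tag{1.1}$$

Random sampling from $p_{\theta_0,\eta_0}$ is covered by conditioning on the latent variables, which satisfy (1.1) almost surely. Statements about efficiency always refer to random sampling.

The closest later work is by Murphy and van der Vaart (1996, 1997, 2000). They treat incidental parameters in the errors-in-variables model, likelihood ratio statistics, and the quadratic expansion of a profile likelihood. They too use Donsker classes and, in the frailty and errors-in-variables examples, moment conditions. The Bernstein–von Mises theorem of Franssen, Nguyen and van der Vaart (2024) is likewise verified through Donsker conditions. Like van der Vaart (1996) in his examples, we need the efficient score to be the score of a submodel. We also use sufficiency, which holds in all his examples, although his abstract theorem asks only for the unbiasedness that it implies.

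Conditioning on a sufficient statistic to freeze an estimated score is familiar from one-step estimation; see van der Vaart (1988) and Pfanzagl (1990). There it is needed only near a preliminary $\sqrt n$-consistent estimate, where contiguity applies. Our main observation is that conditioning gives an exponential bound strong enough to survive a change of measure far outside the contiguous range. The exponential bounds are of the self-normalized type of de la Peña, Klass and Lai (2004) and Bercu and Touati (2008). We pass from pointwise to uniform bounds by a Sobolev inequality, as is done in parametric likelihood theory, for instance by Yoshida (2011).

Section 2 contains the general theorem and Section 3 its form for mixture kernels. The examples occupy Sections 4–6.

## 2. A general result

In this section $\eta$ may be any nuisance parameter. Let $\hat\eta_\theta$ maximize the likelihood for fixed $\theta$. Suppose that $\tilde l_{\theta,\hat\eta_\theta}$ is the score at $t=0$ of a submodel $t\mapsto(\theta+t,\eta_t)$ through $(\theta,\hat\eta_\theta)$. The log likelihood of this submodel lies below $\mathrm{pl}_n(\theta+t)$ and touches it at $t=0$. Hence

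$$\nabla \mathrm{pl}_n(\theta)=\sum_{i=1}^n\tilde l_{\theta,\hat\eta_\theta}(X_i)\quad\text{wherever the gradient exists.}\tag{2.1}$$

Write $\theta=\theta_0+A_nh$ for nonrandom positive definite matrices $A_n$, usually $n^{-1/2}\mathrm{Id}$. Let $h$ range over $H_n=\{|h|<\rho_n\}$, where $\rho_n\to\infty$, and set

$$L_n(h)=\mathrm{pl}_n(\theta)-\mathrm{pl}_n(\theta_0),\qquad U_n(h)=A_n\sum_{i=1}^n\tilde l_{\theta,\hat\eta_\theta}(X_i),\qquad\Delta_n=U_n(0).$$

Let $Q_{n,0}$ be the true law of the sample. We assume that there are laws $Q_{n,h}\gg Q_{n,0}$ and a constant $K$ with

$$\int\Big(\frac{dQ_{n,0}}{dQ_{n,h}}\Big)^2dQ_{n,h}\le e^{K|h|^2},\qquad h\in H_n.\tag{2.2}$$

We also assume that there are nonrandom symmetric matrices $J_n$ with the following property. For every $\varepsilon>0$ there are a decomposition $U_n(h)=G_n(h)+D_n(h)$ and variables $V_n(h)\ge0$ such that

$$\int\exp\big(\lambda^TD_n(h)-\tfrac12|\lambda|^2V_n(h)\big)\,dQ_{n,h}\le1,\qquad\lambda\in\mathbb R^d,\ h\in H_n,\tag{2.3}$$

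and such that, on events $E_n$ with $Q_{n,0}(E_n)\to1$,

$$V_n(h)\le\varepsilon^2,\qquad|G_n(h)-G_n(0)+J_nh|\le\varepsilon(1+|h|),\qquad\text{for all }h\in H_n.\tag{2.4}$$

In the applications $G_n$ comes from a smooth parametric estimating function, (2.3) comes from sufficiency, and (2.4) is a law of large numbers.

**Theorem 2.1.** *Suppose that $\mathrm{pl}_n$ is almost surely locally Lipschitz and that (2.1)–(2.4) hold. Then*

$$\sup_{h\in H_n}\frac{|L_n(h)-h^T\Delta_n+\frac12h^TJ_nh|}{1+|h|^2}\to_P0.\tag{2.5}$$

*Moreover, for a constant $C$ depending only on $d$,*

$$\mathrm E\,1_{E_n}|\Delta_n-G_n(0)|\le C\varepsilon.\tag{2.6}$$

*Suppose further that $\Delta_n=O_P(1)$, that the eigenvalues of $J_n$ stay in a compact subset of $(0,\infty)$, and that $\hat h_n=A_n^{-1}(\hat\theta_n-\theta_0)$ lies in $H_n$ with probability tending to one. Then*

$$\hat h_n=J_n^{-1}\Delta_n+o_P(1),\qquad2L_n(\hat h_n)=\Delta_n^TJ_n^{-1}\Delta_n+o_P(1).\tag{2.7}$$

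**Proof.** Fix $\varepsilon$. Apply Markov's inequality to (2.3), with $\lambda$ along each signed coordinate axis. This gives

$$Q_{n,h}\big(|D_n(h)|>\varepsilon x,\ V_n(h)\le\varepsilon^2\big)\le2d\,e^{-x^2/(2d)},\qquad x>0.$$

By (2.2) and the Cauchy–Schwarz inequality,

$$Q_{n,0}\big(\{|D_n(h)|>\varepsilon x\}\cap E_n\big)\le\sqrt{2d}\,\exp\Big(\frac{K|h|^2}2-\frac{x^2}{4d}\Big).\tag{2.8}$$

The case $h=0$ yields (2.6).

Let $R_n(h)=L_n(h)-h^TG_n(0)+\frac12h^TJ_nh$ and $a=\sqrt{2d(K+2)}$. Define the jointly measurable process

$$W_n(h)=\big(\varepsilon^{-1}|\nabla R_n(h)|-(a+1)(1+|h|)\big)^+,$$

with value zero where the gradient does not exist. On $E_n$, the inequality $W_n(h)>y>0$ forces $|D_n(h)|>\varepsilon(a|h|+y)$, by (2.1) and (2.4). So (2.8) gives

$$Q_{n,0}\big(\{W_n(h)>y\}\cap E_n\big)\le\sqrt{2d}\,e^{-|h|^2-y^2/(4d)}.$$

Take $p=d+1$. By Fubini's theorem, $\mathrm E\,1_{E_n}\int_{H_n}W_n^p\,dh$ is bounded by a constant that depends only on $d$.

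Morrey's inequality [Evans and Gariepy (1992), Section 4.5] states that a Lipschitz function $R$ on the ball $B_r=\{|h|\le r\}$ satisfies

$$\sup_{B_r}|R-R(0)|\le C_d\,r^{1-d/p}\|\nabla R\|_{L_p(B_r)}.$$

Applied to $R_n$ with $r=\max(1,|h|)$, it shows that

$$|R_n(h)|\le C\varepsilon(1+|h|^2)\big(1+\|W_n\|_{L_p(H_n)}\big),\qquad h\in H_n,$$

where $C$ depends only on $d$ and $K$. Together with (2.6), this bounds the expectation over $E_n$ of the supremum in (2.5) by a fixed multiple of $\varepsilon$. That supremum does not depend on $\varepsilon$, so (2.5) follows.

Finally, $L_n(\hat h_n)\ge0$ and (2.5) imply $\hat h_n=O_P(1)$. The vector $h_n^*=J_n^{-1}\Delta_n$ lies in $H_n$ with probability tending to one. The inequality $L_n(\hat h_n)\ge L_n(h_n^*)$ then gives $(\hat h_n-h_n^*)^TJ_n(\hat h_n-h_n^*)\le o_P(1)$. This proves the first part of (2.7), and substitution in (2.5) proves the second. □

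The bounds that we derive below hold simultaneously for all choices of the maximizers $\hat\eta_\theta$. Suprema over $\theta$ and these choices are universally measurable, by the projection theorem. We may therefore obtain the events $E_n$ from almost sure bounds.

## 3. Conditions on the kernel

Let the sample space $\mathcal X$ be an open subset of a Euclidean space, and let $z$ range over a locally compact separable metric space $\mathcal Z$. The kernel is a strictly positive Lebesgue density. None of the following conditions mentions $\eta_0$.

**(K1) Sufficiency.** The kernel factors as $p_\theta(x|z)=k_\theta(x)q_\theta(\psi_\theta(x)|z)$ for a Euclidean statistic $\psi_\theta$. The conditional law $\Pi_\theta(x,\cdot)$ of $X$ given $\psi_\theta(X)=\psi_\theta(x)$, which is free of $z$, has a version that is carried by $\{\psi_\theta=\psi_\theta(x)\}$ and is weakly continuous in $(\theta,x)$. For $f\in C_c^\infty(\mathcal X)$, the $\theta$-derivative of $\Pi_\theta f(x)$ exists, is jointly continuous, and is bounded when $\theta$ stays in a compact set.

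**(K2) Least favourable maps.** For each $\theta$ and small $t$ there are measurable maps $T_{\theta,t}:\mathcal Z\to\mathcal Z$, with $T_{\theta,0}$ the identity, such that $t\mapsto p_{\theta+t}(\cdot|T_{\theta,t}z)$ is differentiable at $0$, pointwise and in quadratic mean. Its score $\tilde l_\theta(\cdot|z)$ satisfies $\Pi_\theta\tilde l_\theta(\cdot|z)=0$, and

$$\sup_z\int\frac{p_\theta(x|z)^2}{p_{\theta+t}(x|T_{\theta,t}z)}\,dx=1+O(|t|^2),\qquad t\to0.\tag{3.1}$$

**(K3) Continuity.** The functions $p_\theta(x|z)$ and $\tilde l_\theta(x|z)p_\theta(x|z)$ are jointly continuous. They tend to zero as $z$ leaves the compact sets, locally uniformly in $(\theta,x)$. For each $x$, the map $\theta\mapsto p_\theta(x|z)$ is locally Lipschitz, uniformly in $z$.

**(K4) Domination.** For each compact $\Theta_0\subset\Theta$ there are a constant $C$ and a measurable map $S:\mathcal Z\to\mathcal Z$ such that, for all $x,z$ and all $\theta,\theta'\in\Theta_0$,

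$$\big(1+|\tilde l_\theta|^4+\Pi_\theta|\tilde l_\theta|^4\big)(x|z)\;p_\theta(x|z)\le C\,p_{\theta'}(x|Sz).$$

Let $\eta(dz|x)=p_\theta(x|z)\eta(dz)/p_{\theta,\eta}(x)$ be the posterior distribution, and define

$$\tilde l_{\theta,\eta}(x)=\int\tilde l_\theta(x|z)\,\eta(dz|x).$$

The posterior depends on $x$ only through $\psi_\theta(x)$, so $\Pi_\theta\tilde l_{\theta,\eta}=0$. A subscript $0$ refers to $(\theta_0,\eta_0)$. The matrix $\tilde I=P_0\tilde l_0\tilde l_0^T$ is finite, by (K4) and Jensen's inequality.

**Theorem 3.1.** *Assume (K1)–(K4) and (1.1), where $\eta_0$ is any probability distribution for which $\tilde I$ is nonsingular.*

*(i) For every $\delta_n\to0$, uniformly in $|\theta-\theta_0|<\delta_n$,*

$$\mathrm{pl}_n(\theta)-\mathrm{pl}_n(\theta_0)=\sqrt n(\theta-\theta_0)^T\Delta_n-\tfrac n2(\theta-\theta_0)^T\tilde I(\theta-\theta_0)+o_P\big(1+n|\theta-\theta_0|^2\big),$$

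*where $\Delta_n\rightsquigarrow N(0,\tilde I)$. Under random sampling, $\Delta_n=n^{-1/2}\sum_i\tilde l_0(X_i)+o_P(1)$.*

*(ii) Suppose also that $p_{\theta,\eta}=p_0$ implies $\theta=\theta_0$, and that $\hat\theta_n$ lies in a fixed compact subset of $\Theta$ with probability tending to one. Then*

$$\sqrt n(\hat\theta_n-\theta_0)=\tilde I^{-1}\Delta_n+o_P(1),\qquad2\big(\mathrm{pl}_n(\hat\theta_n)-\mathrm{pl}_n(\theta_0)\big)\rightsquigarrow\chi^2_d.$$

*Under random sampling, $\hat\theta_n$ is asymptotically efficient.*

The proof rests on two deterministic lemmas, valid for general positive kernels. Write $\mathbb P_n$ for the empirical measure, and $\hat{\mathrm E}$ for the posterior expectation over $Z$ under $(\theta,\hat\eta_\theta)$. The first lemma is an integrated form of the gradient condition of Lindsay (1983). It bounds empirical moments of the fitted score whatever the data are.

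**Lemma 3.2.** *For every measurable $S:\mathcal Z\to\mathcal Z$,*

$$\mathbb P_n\hat{\mathrm E}\,\frac{p_\theta(\cdot|SZ)}{p_\theta(\cdot|Z)}\le1.$$

**Proof.** Let $S\hat\eta_\theta$ be the image of $\hat\eta_\theta$ under $S$. The left side equals $\mathbb P_n(p_{\theta,S\hat\eta_\theta}/p_{\theta,\hat\eta_\theta})$. This quantity minus one is the right derivative at $t=0$ of the average log likelihood of $(1-t)\hat\eta_\theta+tS\hat\eta_\theta$, which cannot be positive. □

The second lemma is a variation on the consistency arguments of Wald (1949) and Pfanzagl (1988). It does not require $\log p_0$ to be integrable.

**Lemma 3.3.** *Let $\mathbb P_n\rightsquigarrow P_0$, where $P_0$ has a positive continuous density $p_0$. Let continuous functions $p_n>0$, $p_n'>0$ and $a_n$ converge locally uniformly to $p_*$, $p_0$ and $a$, with $\int p_*\le1$ and $\mathbb P_na_n\to P_0a\in\mathbb R$. If*

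$$\mathbb P_n\log p_n\ge\mathbb P_n\log\big((1-\varepsilon)p_n'+\varepsilon e^{-a_n}p_n\big)$$

*for all $n$ and $0<\varepsilon<1$, then $p_*=p_0$.*

**Proof.** The hypothesis implies $\mathbb P_n(F_n+a_n)\ge0$ for

$$F_n=\min\Big\{\log\frac{p_n}{(1-\varepsilon)p_n'}-a_n,\ \log\frac1\varepsilon\Big\}.$$

The $F_n$ are uniformly bounded above, and $e^{F_n}$ converges locally uniformly to a function $e^F$. By the portmanteau theorem, $\limsup\mathbb P_nF_n\le P_0F$. Thus $P_0\log(p_*/p_0)\ge\log(1-\varepsilon)$. Letting $\varepsilon\downarrow0$ gives $P_0\log(p_*/p_0)\ge0$, which forces $p_*=p_0$. □

**Proof of Theorem 3.1.** By (K3), the functions $p_{\theta,\eta}(x)$ and $\tilde l_{\theta,\eta}(x)p_{\theta,\eta}(x)$ are jointly continuous when $\eta$ ranges over the vaguely compact set of subprobability measures. So the likelihood has a maximizer for fixed $\theta$, and this must have total mass one. By Carathéodory's theorem and the measurable maximum theorem, we can take $\hat\eta_\theta$ finitely supported and a measurable function of $\psi_\theta(X_1),\dots,\psi_\theta(X_n)$. The submodel $T_{\theta,t}\hat\eta_\theta$ gives (2.1). The likelihood is locally Lipschitz in $\theta$, uniformly in $\eta$, and its supremum is positive. Hence $\mathrm{pl}_n$ is locally Lipschitz.

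*Step 1: smooth estimating functions.* For $f\in C_c^\infty(\mathcal X;\mathbb R^d)$, let $g_\theta=f-\Pi_\theta f$, with $\theta$-derivative $\dot g_\theta$. We have

$$\int g_{\theta_0+t}(x)\,p_{\theta_0+t}(x|T_{\theta_0,t}z)\,dx=0.$$

We may differentiate at $t=0$, because $g$ and $\dot g$ are bounded and the densities are differentiable in $L_1$. Integrating the result with respect to any $\eta$ gives

$$P_{\theta_0,\eta}\,\dot g_{\theta_0}=-P_{\theta_0,\eta}\,g_{\theta_0}\tilde l_{\theta_0,\eta}^T=-P_{\theta_0,\eta}\,f\,\tilde l_{\theta_0,\eta}^T.\tag{3.2}$$

Since $f$ is arbitrary, $p_{\theta_0,\eta}=p_0$ implies $\tilde l_{\theta_0,\eta}=\tilde l_0$.

Put $\kappa^2=P_0|f-\tilde l_0|^2$. This can be made arbitrarily small by the choice of $f$. As $\mathrm{Id}-\Pi_{\theta_0}$ is an orthogonal projection in $L_2(P_0)$ that fixes $\tilde l_0$, we also have $P_0|g_{\theta_0}-\tilde l_0|^2\le\kappa^2$.

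*Step 2: consistency.* By Scheffé's lemma, $z\mapsto p_{\theta_0}(\cdot|z)$ is continuous in $L_1$. Hence (1.1) and the strong law for bounded independent variables give $\mathbb P_n\rightsquigarrow P_0$ almost surely. Fix such a realization.

Let $\theta_n'\to\theta_0$, and let $\theta_n$ stay in a compact set and satisfy $\mathrm{pl}_n(\theta_n)\ge \mathrm{pl}_n(\theta_n')$. Put $p_n=p_{\theta_n,\hat\eta_{\theta_n}}$. By (K4), the density with parameters $\theta_n'$ and $(1-\varepsilon)\eta_0+\varepsilon S\hat\eta_{\theta_n}$ is at least

$$(1-\varepsilon)p_{\theta_n',\eta_0}+\varepsilon C^{-1}p_n.$$

Its likelihood does not exceed that of $p_n$. Lemma 3.3, with $a_n=\log C$, shows that every limit point $(\theta_*,\eta_*)$ of $(\theta_n,\hat\eta_{\theta_n})$ satisfies $p_{\theta_*,\eta_*}=p_0$.

With $\theta_n'=\theta_0$, this proves consistency of $\hat\theta_n$ under the assumptions of (ii). With $\theta_n'=\theta_n$, it combines with Step 1 to give

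$$\tilde l_{\theta_n,\hat\eta_{\theta_n}}\to\tilde l_0\quad\text{locally uniformly, for every sequence }\theta_n\to\theta_0.\tag{3.3}$$

*Step 3: conditions (2.2) and (2.3).* Enlarge $\delta_n$, if necessary, so that $\rho_n=\sqrt n\,\delta_n\to\infty$. Take $A_n=n^{-1/2}\mathrm{Id}$ and $J_n=\tilde I$. Let $Q_{n,h}$ have density $\prod_ip_\theta(x_i|T_{\theta_0,\theta-\theta_0}z_i)$. Then (3.1) gives (2.2) for large $n$.

With $\varphi_\theta=\tilde l_{\theta,\hat\eta_\theta}-g_\theta$, define

$$G_n(h)=\sqrt n\,\mathbb P_ng_\theta,\qquad D_n(h)=\sqrt n\,\mathbb P_n\varphi_\theta,\qquad V_n(h)=\mathbb P_n\big(|\varphi_\theta|^2+\Pi_\theta|\varphi_\theta|^2\big).$$

Under $Q_{n,h}$, condition on all the $\psi_\theta(X_i)$. The function $\varphi_\theta$ is then fixed, and the variables $\varphi_\theta(X_i)$ are independent with mean zero. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ shows that a centred variable $Y$ satisfies

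$$\mathrm E\exp\big(Y-\tfrac12Y^2-\tfrac12\mathrm EY^2\big)\le1.$$

Applying this conditionally to each $n^{-1/2}\lambda^T\varphi_\theta(X_i)$ proves (2.3).

*Step 4: condition (2.4).* Jensen's inequality, (K4) and Lemma 3.2 give

$$\mathbb P_n\big(|\tilde l_{\theta,\hat\eta_\theta}|^4+\Pi_\theta|\tilde l_{\theta,\hat\eta_\theta}|^4\big)\le C$$

for all data and all $\theta$ near $\theta_0$. Since $g_\theta$ is bounded, the same holds for $\varphi_\theta$ with another constant.

Let $\theta_n\to\theta_0$ and $M>0$. By (3.3) and the weak continuity of $\Pi_\theta$, the bounded functions $|\varphi_{\theta_n}|^2\wedge M$ and $\Pi_{\theta_n}(|\varphi_{\theta_n}|^2\wedge M)$ converge locally uniformly. The $\mathbb P_n$-integral of each therefore tends to $P_0(|\tilde l_0-g_{\theta_0}|^2\wedge M)\le\kappa^2$. Now use $|\varphi|^2\le|\varphi|^2\wedge M+|\varphi|^4/M$ and let $M\to\infty$. We obtain

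$$\limsup_n\sup_{h\in H_n}V_n(h)\le2\kappa^2\quad\text{almost surely.}$$

Likewise, by (K1) and (3.2), $\mathbb P_n\dot g_\theta\to-P_0f\tilde l_0^T$ uniformly in $|\theta-\theta_0|<\delta_n$. The limit is within $\kappa(P_0|\tilde l_0|^2)^{1/2}$ of $-\tilde I$. Integration along the segment from $0$ to $h$ gives (2.4), provided that $\kappa$ is small enough.

*Step 5: conclusion.* Theorem 2.1 gives the expansion in (i). By the Lindeberg theorem, $G_n(0)\rightsquigarrow N(0,P_0g_{\theta_0}g_{\theta_0}^T)$. Under random sampling, $G_n(0)$ is also within $\kappa$ in $L_2$ of $n^{-1/2}\sum_i\tilde l_0(X_i)$. Letting $\kappa\to0$ and using (2.6) completes (i). For (ii), choose $\delta_n\to0$ so slowly that $|\hat\theta_n-\theta_0|<\delta_n$ with probability tending to one, and apply (2.7).

It remains to confirm that $\tilde I^{-1}\tilde l_0$ is the efficient influence function at every $\eta_0$. By (3.1), (K4) and dominated convergence, the joint law $p_{\theta_0+t}(x|T_{\theta_0,t}z)\,dx\,d\eta_0(z)$ is differentiable in quadratic mean. So is its $x$-marginal, with score $\tilde l_0$. Thus $\tilde l_0$ lies in the tangent space.

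Next, let any path $(\theta_0+tv,\eta_t)$ be differentiable in quadratic mean, with score $s$. Differentiating $P_{\theta_0+tv,\eta_t}\,g_{\theta_0+tv}=0$ and using (3.2) gives $P_0g_{\theta_0}s=P_0f\tilde l_0^Tv$. As $\kappa\to0$ this becomes $P_0\tilde l_0s=\tilde Iv$. Hence $\tilde I^{-1}\tilde l_0$ is a gradient of $\theta$ that lies in the tangent space, as required. □

## 4. A frailty model

The observations are pairs of positive variables with kernel

$$p_\theta(x,y|z)=\theta z^2e^{-z(x+\theta y)},\qquad\theta,z>0.$$

Put $\psi=x+\theta y$ and $B=\theta y/\psi$. Under the kernel, $B$ is uniform on $(0,1)$ and independent of $\psi$. As van der Vaart (1996) observed, rescaling $z$ is least favourable. We take $T_{\theta,t}z=ze^{-v/2}$, where $\theta+t=\theta e^v$. Then

$$p_{\theta+t}(x,y|T_{\theta,t}z)=\theta z^2\exp\big(-z\psi[(1-B)e^{-v/2}+Be^{v/2}]\big),\tag{4.1}$$

and $\tilde l_\theta(x,y|z)=z\psi(\frac12-B)/\theta$.

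**Corollary 4.1.** *In the frailty model, all conclusions of Theorem 3.1 hold for every $\theta_0>0$ and every probability distribution $\eta_0$ on $(0,\infty)$.*

**Proof.** We have $\Pi_\theta f(x,y)=\int_0^1f((1-b)\psi,b\psi/\theta)\,db$. For $f\in C_c^\infty$ this is smooth and vanishes for large $\psi$, which gives (K1).

The integral in (3.1) equals $\prod_\pm\big(1-(1-e^{\pm v/2})^2\big)^{-1}$ for every $z$. The rest of (K2), and (K3), follow directly from the formulas.

For (K4), note that $|\tilde l_\theta|\le z\psi/(2\theta)$ and $(1+s^4)e^{-s}\le Ce^{-s/2}$ for $s>0$. On a compact $\Theta_0$ there is $a>0$ with $x+\theta y\ge2a(x+\theta'y)$. So we may take $Sz=az$.

The information is positive, since $\tilde l_0$ vanishes only where $x=\theta_0y$. The parameter is identified as the median of $X/Y$. The compactness assumption follows from the next proposition. □

**Proposition 4.2.** *The maximum likelihood estimator exists. There are universal constants $c,C>0$ such that, for all $n$, all positive $\theta_0,z_1,\dots,z_n$ and all $0<\delta\le1$,*

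$$\Pr\big(|\log(\hat\theta_n/\theta_0)|\ge\delta\big)\le Ce^{-cn\delta^2}.$$

**Proof.** Rescale $Y$ so that $\theta_0=1$. Write $\theta=e^u$ and $\ell(u)=\mathrm{pl}_n(e^u)$.

Lemma 3.2 with $Sz=(1-\lambda)z$ gives $\mathbb P_n\hat{\mathrm E}\,e^{\lambda Z\psi}\le(1-\lambda)^{-2}$ for $\lambda<1$, with equality at $\lambda=0$. Compare the first two derivatives at $0$. For the posterior means $w_i$ of $Z\psi_i$ this yields

$$\sum_iw_i=2n,\qquad\sum_iw_i^2\le6n.\tag{4.2}$$

By (2.1), $\ell'$ agrees almost everywhere with $U(u)=\sum_iw_i(\frac12-B_i)$. This tends to $\mp n$ as $u\to\pm\infty$, so $\ell$ has a maximizer $\hat u$. The submodel (4.1) shows that $U(\hat u)=0$. By the symmetry between $X$ and $Y$, it suffices to bound $\Pr(\hat u\ge\delta)$.

By (4.2), $U(u)\le-n+n\big(6\,\mathbb P_n(1-B)^2\big)^{1/2}$. The variables $1-B_i$ decrease to zero as $u$ grows, and their law is free of $z_i$. Choose a universal $u^*\ge1$ at which $\mathrm E(1-B_i)^2\le1/12$. Hoeffding's inequality then gives $\Pr(\hat u\ge u^*)\le e^{-cn}$.

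Now fix $u>0$ and put $\bar u=u\wedge1$. Given the $\psi_i$, the weights $w_i$ are fixed and the $B_i$ are independent. Their densities on $(0,1)$ are proportional to $\exp(z_i\psi_i(1-e^{-u})b)$. We have $z_i\psi_i(1-e^{-u})\ge\Gamma_i\bar u/2$, where the $\Gamma_i=z_i(X_i+Y_i)$ are independent gamma variables with shape $2$. The conditional mean of $B_i$ is therefore at least $\frac12$. If $\Gamma_i\ge\frac14$, it is at least $\frac12+c\bar u$.

Let $E$ be the event that $\Gamma_i<\frac14$ for at most $n/12$ indices. Since $\Pr(\Gamma_i<\frac14)\le1/32$, we have $\Pr(E^c)\le e^{-cn}$. By (4.2) and the Paley–Zygmund inequality, $w_i\ge1$ for at least $n/6$ indices. So on $E$ the conditional mean of $U(u)$ is at most $-2\kappa n\bar u$, for a universal $\kappa\in(0,1)$. Hoeffding's inequality, applied conditionally with (4.2), gives

$$\Pr\big(E\cap\{U(u)\ge-\kappa n\bar u\}\big)\le e^{-\kappa^2n\bar u^2/3}.\tag{4.3}$$

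To pass to the random point $\hat u$, apply Jensen's inequality to (4.1) under the fitted posterior. With (4.2), this gives for all $u$ and $v$

$$\ell(u+v)-\ell(u)\ge2U(u)\sinh(v/2)-2n\big(\cosh(v/2)-1\big).$$

Use this from $u$ to $\hat u$ and from $\hat u$ to $u$, and add. For $u>\hat u$ the result is

$$U(u)\ge-2n\tanh\frac{u-\hat u}4\ge-\frac n2(u-\hat u).$$

Define $u_0=\delta$ and $u_{j+1}=u_j+\kappa\bar u_j$, stopping when $u^*$ is passed. If $u_j\le\hat u<u_{j+1}$, then $U(u_{j+1})\ge-\kappa n\bar u_{j+1}$. The grid is geometric below $1$ and has a bounded number of points above $1$. So the sum of the bounds (4.3) over the grid is at most $Ce^{-cn\delta^2}$ when $n\delta^2\ge1$. When $n\delta^2<1$ the assertion holds after enlarging $C$. □

Corollary 4.1 cannot be obtained from a Donsker condition on weak neighbourhoods of $\eta_0$. Every such neighbourhood contains a finitely supported $\eta$, for which $|\tilde l_{\theta_0,\eta}|$ exceeds a positive multiple of $|x-\theta_0y|$. But

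$$P_0(x-\theta_0y)^2=2\int z^{-2}\,d\eta_0(z).$$

If $\eta_0$ is a gamma distribution with shape at most $2$, the class of scores thus contains functions that are not square integrable.

## 5. Errors-in-variables

Let

$$X_i=z_i+e_i,\qquad Y_i=\alpha_0+\beta_0z_i+f_i,$$

with independent centred normal errors whose variance ratio is known. After rescaling $Y$, both variances equal $\sigma_0^2$. We maximize the likelihood over $\theta=(\alpha,\beta)\in\mathbb R^2$ and $\eta=(\sigma,\gamma)$, where $\sigma>0$ and the mixing distribution $\gamma$ are unrestricted. Because of the extra parameter $\sigma$, and because the information may be infinite, we apply Theorem 2.1 directly.

Put $c=(1+\beta^2)^{-1}$, $r=y-\alpha-\beta x$ and $\xi=x+\beta cr$. The kernel is

$$\frac1{2\pi\sigma^2}\exp\Big(-\frac{cr^2+(\xi-z)^2/c}{2\sigma^2}\Big).$$

Under it, $r\sim N(0,\sigma^2/c)$ and $\xi\sim N(z,c\sigma^2)$ are independent. Let $T_{\theta,t}$ project the latent point $(z,\alpha+\beta z)$ orthogonally onto the line with coefficients $\theta+t$. The resulting submodel has score

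$$\tilde l_{\theta,\eta}=\frac{cr}{\sigma^2}\binom1{\xi+b_{\theta,\eta}(\xi)},\qquad b_{\theta,\eta}(\xi)=\mathrm E_{\theta,\eta}(Z-\xi\,|\,\xi).$$

When $\gamma$ has finite variance, this is the efficient score found by Bickel and Ritov (1987) and used by van der Vaart (1996).

Let $\omega=\mathrm E_0(Z-\xi-b_0(\xi))^2$, computed in the mixture model $(\theta_0,\sigma_0,\gamma_0)$. This is at most $c_0\sigma_0^2$ for every $\gamma_0$. Define

$$I_n=\frac{c_0}{\sigma_0^2}\sum_{i=1}^n\begin{pmatrix}1&z_i\\z_i&z_i^2-\omega\end{pmatrix}.$$

**Corollary 5.1.** *Suppose that (1.1) holds with a limit $\gamma_0$ that is not a point mass. Then $I_n$ is positive definite for large $n$, the estimator $\hat\theta_n$ exists with probability tending to one, and*

$$I_n^{1/2}(\hat\theta_n-\theta_0)\rightsquigarrow N(0,\mathrm{Id}),\qquad2\big(\mathrm{pl}_n(\hat\theta_n)-\mathrm{pl}_n(\theta_0)\big)\rightsquigarrow\chi_2^2.$$

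*Under random sampling with $0<\operatorname{Var}\gamma_0<\infty$, the estimator is asymptotically efficient.*

**Proof.** Let $v_i=(1,z_i)^T$, $\iota=(0,1)^T$ and $A_n=(\sum_iv_iv_i^T)^{-1/2}$. Let $s_n^2$ be the empirical variance of the $z_i$. Fatou's lemma gives $\liminf s_n^2\ge\operatorname{Var}\gamma_0\in(0,\infty]$, and it also gives the first of the relations

$$\|A_n\|=O(n^{-1/2}),\qquad\sum_i|A_nv_i|^2=2,\qquad n|A_n\iota|^2=s_n^{-2}.\tag{5.1}$$

The other two are identities.

Write $\|\theta-\theta_0\|_n^2=n^{-1}\sum_i(v_i^T(\theta-\theta_0))^2=|h|^2/n$. By (5.1), convergence in this norm implies Euclidean convergence. We have $r_i=f_i-\beta e_i-v_i^T(\theta-\theta_0)$. The vectors $A_n\sum e_iv_i$ and $A_n\sum f_iv_i$ are $N(0,\sigma_0^2\mathrm{Id})$, hence almost surely $o(\sqrt n)$. So almost surely, uniformly for bounded $\beta$,

$$c\,\mathbb P_nr^2=\sigma_0^2+c\|\theta-\theta_0\|_n^2+o(1)\big(1+\|\theta-\theta_0\|_n\big).\tag{5.2}$$

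As before, $\mathbb P_n\rightsquigarrow P_0$ almost surely.

*Step 1: the fit for fixed $\theta$.* For $n\ge3$ the data are almost surely not collinear. The likelihood then tends to zero as $\sigma\to0$ or $\sigma\to\infty$, uniformly in $\gamma$. So there is a maximizer $(\hat\sigma,\hat\gamma)$, with $\hat\gamma$ finitely supported between the extremes of the $\xi_i$. We choose it as a measurable function of $\xi_1,\dots,\xi_n$ and $\sum r_i^2$.

Lemma 3.2, applied to translations of $z$, gives

$$\mathbb P_n\hat{\mathrm E}\exp\Big(\lambda\frac{\xi-Z}{\sqrt c\,\hat\sigma}\Big)\le e^{\lambda^2/2},\qquad\lambda\in\mathbb R.$$

Expanding at $\lambda=0$, and separately taking $\lambda=\pm1$, we find

$$\mathbb P_n\hat{\mathrm E}(\xi-Z)^2\le c\hat\sigma^2,\qquad\mathbb P_n\hat{\mathrm E}(\xi-Z)^4\le C\hat\sigma^4.\tag{5.3}$$

Stationarity in $\sigma$ gives

$$2\hat\sigma^2=c\,\mathbb P_nr^2+c^{-1}\mathbb P_n\hat{\mathrm E}(\xi-Z)^2.\tag{5.4}$$

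Thus $\frac12c\,\mathbb P_nr^2\le\hat\sigma^2\le c\,\mathbb P_nr^2$. For fixed data and $\theta$ in a compact set, $\log\hat\sigma$ and the support of $\hat\gamma$ are therefore bounded. Hence $\mathrm{pl}_n$ is locally Lipschitz.

*Step 2: consistency.* Almost surely, the following holds for all sequences with $\|\theta_n'-\theta_0\|_n\to0$ and $\mathrm{pl}_n(\theta_n)\ge \mathrm{pl}_n(\theta_n')$. If $(\sigma_n,\gamma_n)$ is the fit at $\theta_n$, then

$$\|\theta_n-\theta_0\|_n\to0,\qquad\sigma_n\to\sigma_0,\qquad\gamma_n\rightsquigarrow\gamma_0.\tag{5.5}$$

To see this, let $p_n$ be the fitted density, and let $d_n(x,y)$ be the distance from $(x,y)$ to the line $\theta_n'$. Orthogonal projection onto that line does not increase distances. So $p_n(x,y)$ is at most $(2\pi\sigma_n^2)^{-1/2}$ times a one-dimensional $N(0,\sigma_n^2)$ location mixture on the line, evaluated at the projection of $(x,y)$. Such a mixture is itself a $N(0,\sigma_0^2)$ mixture if $\sigma_n\ge\sigma_0$. Otherwise it is at most $\sigma_0/\sigma_n$ times a $N(0,\sigma_0^2)$ mixture. Consequently, for some $\gamma_n'$,

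$$p_n\le e^{a_n}p_{\theta_n',\sigma_0,\gamma_n'},\qquad a_n=\log\max\Big(\frac{\sigma_0}{\sigma_n},\frac{\sigma_0^2}{\sigma_n^2}\Big)+\frac{d_n^2}{2\sigma_0^2}.$$

The likelihood inequality gives $\mathbb P_na_n\ge0$, and (5.2) gives $\mathbb P_nd_n^2\to\sigma_0^2$. So $\sigma_n$ is bounded above. By (5.4), $2\sigma_n^2$ is at least the smallest eigenvalue of the sample covariance matrix. This stays away from zero by Fatou's lemma, because $P_0$ has a density.

Let $\Lambda_n$ be the fitted law of the latent point in $\mathbb R^2$, and let $\Lambda_0$ be its law under $(\theta_0,\gamma_0)$. Pass to a subsequence along which $\sigma_n\to\sigma_*$ and $\Lambda_n\to\Lambda_*$ vaguely. Apply Lemma 3.3, comparing $p_n$ with the density at $(\theta_n',\sigma_0,(1-\varepsilon)\gamma_0+\varepsilon\gamma_n')$. We obtain

$$N(0,\sigma_*^2\mathrm{Id})*\Lambda_*=N(0,\sigma_0^2\mathrm{Id})*\Lambda_0.$$

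Thus $\Lambda_*$ is a probability measure. It is carried by a line, being a weak limit of such measures. If $\sigma_*\ne\sigma_0$, characteristic functions would show that one of $\Lambda_*,\Lambda_0$ has a density on $\mathbb R^2$, which is impossible. Hence $\sigma_*=\sigma_0$ and $\Lambda_*=\Lambda_0$. Since $\Lambda_0$ has at least two support points, $\theta_n\to\theta_0$ and $\gamma_n\rightsquigarrow\gamma_0$.

By Fatou's lemma, the last term of (5.4) now has lower limit at least $\sigma_0^2$. So $\limsup c\,\mathbb P_nr^2\le\sigma_0^2$, and (5.2) completes the proof of (5.5).

Taking $\theta_n'=\theta_0$ shows that $\hat\theta_n$ eventually exists and that $\|\hat\theta_n-\theta_0\|_n\to0$. We can thus choose $\rho_n\to\infty$ with $\rho_n=o(\sqrt n)$ and $\Pr(\hat h_n\in H_n)\to1$. Taking $\theta_n'=\theta_n$ shows that the fits converge to $(\sigma_0,\gamma_0)$ uniformly over $H_n$.

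*Step 3: the decomposition.* Let $Q_{n,h}$ be the law with error variance $\sigma_0^2$ and with the true latent points projected onto the line $\theta$. The integral in (2.2) equals $\exp(c|h|^2/\sigma_0^2)$, so (2.2) holds.

Choose $b\in C_c^\infty(\mathbb R)$ such that $\kappa^2=P_0(b-b_0)^2(\xi)\le1$ is as small as desired. This is possible because $b_0$ is a conditional expectation of a normal variable. Below, $C$ does not depend on $b$. Let $\hat b=b_{\theta,\hat\sigma,\hat\gamma}$ and set

$$u_i=\big(1,\xi_i+b(\xi_i)\big)^T,\qquad F_n(\theta)=\sum_ir_iu_i,$$

$$G_n(h)=\frac c{\hat\sigma^2}A_nF_n(\theta),\qquad D_n(h)=\frac c{\hat\sigma^2}A_n\iota\sum_ir_i(\hat b-b)(\xi_i).$$

Under $Q_{n,h}$, given the $\xi_i$ and $\sum r_i^2$, the vector $(r_i)$ is uniform on a sphere. A uniform unit vector $W\in\mathbb R^n$ satisfies $\mathrm Ee^{a^TW}\le e^{|a|^2/(2n)}$, because $\mathrm EW_1^{2k}\le(2k-1)!!\,n^{-k}$. Hence (2.3) holds with

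$$V_n(h)=(c/\hat\sigma^2)^2\,s_n^{-2}\;\mathbb P_nr^2\;\mathbb P_n(\hat b-b)^2(\xi).$$

By (5.5), $\hat b\to b_0$ locally uniformly along every sequence $h_n\in H_n$. By (5.3), $\mathbb P_n\hat b^4(\xi)$ stays bounded. The truncation argument in Step 4 of the proof of Theorem 3.1 gives $\limsup_n\sup_{H_n}V_n\le C\kappa^2$ almost surely.

*Step 4: linearization.* Write $u_i=v_i+t_i\iota$, where $t_i=\xi_i-z_i+b(\xi_i)$. Differentiation in $\theta$ gives

$$-\dot F_n(\theta)=\sum_i\big(v_iv_i^T+e_iv_i\iota^T+\mu_i\iota v_i^T+\nu_i\iota\iota^T\big),$$

where

$$\mu_i=t_i+\beta cr_i\big(1+b'(\xi_i)\big),\qquad\nu_i=e_i\mu_i-(1-\beta^2)c^2r_i^2\big(1+b'(\xi_i)\big).$$

Uniformly over $H_n$, the vectors $(r_i)$ and $(\xi_i)$ differ from their values at $\theta_0$ by $o_P(1)$ in empirical $L_2$-norm. The functions $b,b'$ are bounded and Lipschitz, and the $r_i$ at $\theta_0$ are i.i.d. normal. So the same closeness holds for $(\mu_i)$ in $L_2$ and for $(\nu_i)$ in $L_1$. By (5.1) and the Cauchy–Schwarz inequality,

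$$\sup_{H_n}\big\|A_n\big(\dot F_n(\theta)-\dot F_n(\theta_0)\big)A_n\big\|\to_P0.$$

At $\theta_0$ the summands are independent, and $e_i,\mu_i,\nu_i$ have bounded variances. By (5.1), the entries of $A_n\dot F_n(\theta_0)A_n$ have variance $O(1/n)$. As for the means, $\mathrm Ee_i=0$ and $\mathrm E\mu_i=\mathrm Eb(\xi_i)$. Since $e_i=\xi_i-z_i-\beta_0c_0r_i$, Gaussian integration by parts gives

$$\mathrm Ee_i\mu_i=(1-\beta_0^2)c_0\sigma_0^2\,\mathrm E\big(1+b'(\xi_i)\big),$$

so that $\mathrm E\nu_i=0$. The vector $v_i\,\mathrm Eb(\xi_i)$ is a bounded continuous function of $z_i$. By (1.1), its average tends to $q=\mathrm E_0\,b(\xi)(1,Z)^T$. Therefore, uniformly over $H_n$,

$$-A_n\dot F_n(\theta)A_n=\mathrm{Id}+nA_n\iota q^TA_n+o_P(1).\tag{5.6}$$

Since $\mathrm E_0(\xi-Z+b(\xi))^2=\omega+\kappa^2$, the same mean and variance calculation gives, at $\theta_0$,

$$A_n\sum_iu_iu_i^TA_n=\mathrm{Id}+nA_n\big(\iota q^T+q\iota^T+(\omega+\kappa^2)\iota\iota^T\big)A_n+o_P(1).\tag{5.7}$$

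If $\operatorname{Var}\gamma_0<\infty$, then $\mathrm E_0b_0(\xi)=0$ and $\mathrm E_0Zb_0(\xi)=-\omega$, so that $|q+\omega\iota|\le C\kappa$. If $\operatorname{Var}\gamma_0=\infty$, then $\sqrt n|A_n\iota|\to0$ by (5.1). In either case, both (5.6) and (5.7) are within $C\kappa+o_P(1)$ of

$$B_n=\mathrm{Id}-n\omega A_n\iota\iota^TA_n.$$

The eigenvalues of $B_n$ are $1$ and $1-\omega/s_n^2$. They stay away from zero because $\omega<\operatorname{Var}\gamma_0$. For finite variance, this inequality holds already for the error of the best linear predictor of $Z$ from $\xi$. Set $J_n=c_0\sigma_0^{-2}B_n=A_nI_nA_n$.

*Step 5: conclusion.* Given the $\xi_i$ at $\theta_0$, the vector $N_n=c_0\sigma_0^{-2}A_nF_n(\theta_0)$ is exactly normal with mean zero. By (5.7), its covariance is within $C\kappa+o_P(1)$ of $J_n$. In particular, $N_n=O_P(1)$.

Since $c/\hat\sigma^2\to c_0/\sigma_0^2$ uniformly over $H_n$, we have $G_n(0)=N_n+o_P(1)$. Integration of (5.6) then gives (2.4) for small $\kappa$, so Theorem 2.1 applies. Letting $\kappa\to0$ in (2.6) gives $J_n^{-1/2}\Delta_n\rightsquigarrow N(0,\mathrm{Id})$. Both limit laws follow from (2.7), because $I_n^{1/2}A_nJ_n^{-1/2}$ is a nonrandom orthogonal matrix.

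Finally, consider random sampling with finite variance. Then $I_n/n\to P_0\tilde l_0\tilde l_0^T$ almost surely. The variable $n^{-1/2}\sum r_i(b-b_0)(\xi_i)$ at $\theta_0$ has mean zero and variance $\kappa^2\sigma_0^2/c_0$. So (2.6) also gives $\Delta_n=A_n\sum_i\tilde l_0(X_i,Y_i)+o_P(1)$. By (2.7),

$$\hat\theta_n-\theta_0=I_n^{-1}\sum_i\tilde l_0(X_i,Y_i)+o_P(n^{-1/2}),$$

which is the expansion of an efficient estimator. □

## 6. Scale mixtures

Let $p_\theta(x|z)=z^{-1}\phi((x-\theta)/z)$, with $\theta\in\mathbb R$ and $z\in[m,\infty)$ for a known $m>0$. Some lower bound on $z$ is necessary, since otherwise the likelihood is unbounded at $\theta=X_1$.

We take $\phi$ to be a positive, symmetric, continuously differentiable density that is nonincreasing on $[0,\infty)$. We also require

$$\Big|\frac{\phi'}\phi(u)\Big|^4\phi(u)\le C\phi(u/2),\qquad\int\frac{\phi(u)^2}{\phi(u-t)}\,du=1+O(t^2)\quad(t\to0).\tag{6.1}$$

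For the normal density, (6.1) is a direct calculation. It is automatic when $\phi'/\phi$ is bounded, as for the logistic density and all Student densities.

**Corollary 6.1.** *For such $\phi$, all conclusions of Theorem 3.1 hold for every $\theta_0$ and every probability distribution $\eta_0$ on $[m,\infty)$.*

**Proof.** Take $\psi_\theta(x)=|x-\theta|$. Then $\Pi_\theta f(x)=\frac12\big(f(x)+f(2\theta-x)\big)$, and (K1) holds. Let $T_{\theta,t}$ be the identity, so that $\tilde l_\theta(x|z)=-z^{-1}(\phi'/\phi)((x-\theta)/z)$. By (6.1), $\phi$ has finite Fisher information and $\phi'$ is bounded. Since $z\ge m$, conditions (K2) and (K3) follow.

If $|\theta-\theta'|\le L$, then $|x-\theta'|/(z+L)\le\max(|x-\theta|/z,1)$. The monotonicity of $\phi$ gives

$$p_\theta(x|z)\le\frac{\phi(0)}{\phi(1)}\Big(1+\frac Lm\Big)p_{\theta'}(x|z+L).\tag{6.2}$$

By (6.1), the left side of the inequality in (K4) is at most a multiple of $p_\theta(x|2z)$. So (K4) holds with $Sz=2z+\operatorname{diam}\Theta_0$. The parameter is identified as the centre of symmetry. The information is positive, because $\tilde l_0=-p_0'/p_0$ does not vanish identically.

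It remains to confine $\hat\theta_n$ to a compact set. Choose $M$ such that the interval $\{|x-\theta_0|<M\}$ has $P_0$-probability greater than $3/4$. Almost surely, its empirical probability eventually exceeds $3/4$ as well.

Let $L=|\theta-\theta_0|\ge\max(2M,1)$. Let $\eta'$ be the average of $\eta_0$ and the translate of $\hat\eta_\theta$ by $L$. By (6.2), the ratio $p_{\theta,\hat\eta_\theta}/p_{\theta_0,\eta'}$ is everywhere at most $CL$. On the interval it is at most $C/L$. Indeed, the denominator is at least $p_0/2$, and the numerator is at most $1/L$ there because $|u|\phi(u)\le\frac12$. Consequently,

$$n^{-1}\big(\mathrm{pl}_n(\theta)-\mathrm{pl}_n(\theta_0)\big)\le\log C-\tfrac12\log L.$$

This is negative for all $L$ beyond a fixed constant. Thus $\hat\theta_n$ eventually exists and lies in a fixed compact interval, and Theorem 3.1 applies. □
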